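\documentclass[leqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,stmaryrd}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Bn}{\boldsymbol{n}}
\newcommand{\Bp}{\boldsymbol{p}}
\newcommand{\BZ}{\boldsymbol{Z}}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\cJ}{\mathscr{J}}
\newcommand{\cN}{\mathscr{N}}
\newcommand{\Eh}{\mathrm{E}_h}
\newcommand{\id}{\mathrm{id}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title[Unconditional error estimates for shape gradient flow]{Unconditional error estimates for an unfitted finite element approximation of shape gradient flow}
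\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:} We analyze the unfitted finite element method of Gong, Ma and Zhang for the $H^1$ shape gradient flow of a tracking functional constrained by a Neumann problem. The boundary is reconstructed from control points with spacing $\eta$, and the equations are solved by cut finite elements of degree $k$ and mesh size $h$. We assume that the data and the flow are smooth on a fixed time interval and that integrals are evaluated exactly. For every $k\ge1$ and all sufficiently small $\tau,h,\eta$, with no relation between them, we prove error bounds of order $\tau^r+h^k+\eta^{m+1/q}$ in $W^{1,q}$, $d<q<\infty$, and of order $\tau^r+h^{k+1-\epsilon}+\eta^{m+1-\epsilon}$ in $L^\infty$. Here $d\ge2$ is the dimension and $r$ is the order of an explicit Runge--Kutta method with step $\tau$. The reconstruction degree is $m=3$ for cubic splines in the plane and is arbitrary for a local polynomial reconstruction in any dimension. If $\eta=O(h^{k+1/2})$, the $L^2$ error is $O(\tau^r+h^{k+1})$ and the error in the objective is $O(\tau^r+h^{2k})$. The earlier estimate for this method was $O(\tau+h^k)$ in $H^1$, for $d=2$, $k\ge2$, $\tau=O(h^k)$ and $\eta=O(h^{k+1/2})$.

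\medskip
{\bf Keywords:} Shape optimization, shape gradient flow, unfitted finite element method, unconditional convergence, maximum norm

\section{Introduction}

In PDE-constrained shape optimization one minimizes a cost that depends on a domain through the solution of a boundary value problem. As the step length tends to zero, gradient descent for such a cost becomes a moving boundary problem whose velocity is determined by the solution. Gong, Li and Rao \cite{GLR} formulated this shape gradient flow in the $H^1$ metric and analyzed its approximation on fitted evolving meshes.

Gong, Ma and Zhang \cite{GMZ} proposed an unfitted method for the same flow in the plane. They move control points by the Euler method, join them by a cubic spline, and solve the state, adjoint and velocity equations on a fixed grid with the ghost penalty of \cite{Burman}. Their main result \cite[Theorem 4.1]{GMZ} bounds the $H^1$ errors by $C(\tau+h^k)$ provided that
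\begin{equation}\label{old}
k\ge2,\qquad \tau=O(h^k),\qquad \eta=O(h^{k+1/2}).
\end{equation}
They also assume that the control points stay evenly spaced and that the cut cells satisfy a chain condition. The extension to three dimensions is left for future work.

For a prescribed velocity, spline tracking was analyzed by Ma, Zhang and Zheng \cite{MZZ}. For solution-driven motion there are two recent analyses of unfitted methods. Fern\'andez, Li and Olshanskii \cite{FLO} treat fluid--structure interaction, and Burman and Li \cite{BL} treat a level-set method for a boundary driven by a Neumann problem. Both prove energy norm estimates of order $k$ for semidiscrete schemes with $k\ge3$, and a fully discrete version is expected in \cite[Remark 4.4]{BL} for $\tau\le ch^k$. These papers concern other equations, and our theorem does not contain theirs. Like \cite{GMZ}, they obtain Lipschitz control of the numerical solution from energy estimates and inverse inequalities, which restricts the degree and the step size.

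In this paper we remove all three conditions in \eqref{old} and raise the order of convergence. For smooth data, on a time interval where the flow is smooth, and with exact integration, Theorem \ref{main} gives the following for the scheme of \cite{GMZ} with any $k\ge1$ and small $\tau,h,\eta$.
\begin{itemize}
\item The $H^1$ errors are $O(\tau+h^k+\eta^{7/2-\epsilon})$. For $k=2$, about $h^{-2/3}$ control points therefore suffice for the rate $h^2$, instead of $h^{-5/2}$.
\item The boundary, the flow map, the state, the adjoint and the velocity converge in the maximum norm at the rate $\tau+h^{k+1-\epsilon}+\eta^{4-\epsilon}$.
\item If $\eta=O(h^{k+1/2})$, the state, adjoint and velocity converge in $L^2$ at the rate $\tau+h^{k+1}$, and the objective converges at the rate $\tau+h^{2k}$.
\end{itemize}
The spacing of the control points and the chain condition are proved along the way. The theorem also covers explicit Runge--Kutta methods of any order and, with a local polynomial reconstruction of any degree, every dimension $d\ge2$.

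The proof rests on a $W^{1,q}$ stability estimate for the ghost penalty method that is uniform over small Lipschitz perturbations of a smooth domain. Its proof by localization and duality follows the tradition of \cite{NS,SW} for fitted meshes. To avoid step restrictions we compare the scheme with one in which the elliptic problems are solved exactly. This is the error splitting idea of Li and Sun \cite{LS}, applied here to the time step and the boundary reconstruction together. The higher rates come from linearizing the dependence on the boundary and running Gronwall's argument in weak norms. The use of an auxiliary map between the exact and numerical domains is taken from \cite{GLR,GMZ}. Superconvergence of distributed shape derivatives on a fixed domain is due to Hiptmair, Paganini and Sargheini \cite{HPS}. For optimal $L^2$ rates and linear elements in a fitted method for mean curvature flow, see \cite{LT}.

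We write $\|\cdot\|_{s,q,G}$ for the norm of $W^{s,q}(G)$ and omit $G$ when $G=\R^d$. Further, $q'=q/(q-1)$, $(\cdot,\cdot)_G$ is the $L^2(G)$ product, and $\DD v=(v,\nabla v)$. On the initial boundary $\Gamma^0$ we use the trace norms
\[
\tr{E}_{s,q}:=\|E\|_{W^{s-1/q,q}(\Gamma^0)} .
\]
Thus $\tr{\cdot}_{1,\infty}$ is the Lipschitz norm and $\tr{\cdot}_{-j,2}$ is the norm of $H^{-j-1/2}(\Gamma^0)$. Constants may depend on $T$, the data, the exact flow, the orders of the method, the penalty parameter and the exponents. They do not depend on $\tau,h,\eta$, the time level or the position of the boundary in the grid.

Section 2 states the flow and Section 3 the method. Section 4 contains the main theorem and its proof, and Section 5 concludes.

\section{PDE-constrained shape optimization problems}

We consider the cost $J(\Gamma)=\frac12\int_\Omega|u-u_d|^2$, where $\Gamma=\partial\Omega$ and
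\[
-\Delta u+u=f\quad\text{in }\Omega\subset\R^d,\qquad \partial_{\Bn}u=0\quad\text{on }\Gamma .
\]
The adjoint $p$ solves the same problem with right-hand side $u-u_d$. The distributed shape derivative is (cf. \cite{GMZ,HPS})
\begin{align*}
\mathrm dJ(\Omega,u,p;v)=\int_\Omega&\nabla u\cdot(\nabla v+\nabla v^\top)\nabla p+\big(p\nabla f-(u-u_d)\nabla u_d\big)\cdot v\\
&+\Big(\tfrac12|u-u_d|^2-\nabla u\cdot\nabla p-up+fp\Big)\nabla\cdot v .
\end{align*}
Let $w$ denote the velocity, and put $U=(u,p,w)$ and $\chi=(\chi_u,\chi_p,\chi_w)$. For a Lipschitz domain $\omega$ set $a_\omega(v,\chi)=\int_\omega\DD v\cdot\DD\chi$ and
\begin{equation}\label{N}
\begin{aligned}
\cN_\omega(U;\chi)&:=a_\omega(U,\chi)-(f,\chi_u)_\omega-(u-u_d,\chi_p)_\omega+\mathrm dJ(\omega,u,p;\chi_w)\\
&=:\int_\omega\mathcal F(x,\DD U)\cdot\DD\chi .
\end{aligned}
\end{equation}
The function $\mathcal F$ is a polynomial of degree two in $\DD U$. The system $\cN_\omega(U;\cdot)=0$ is \emph{triangular}: in the order $u,p,w$, each equation consists of $a_\omega$ applied to its own unknown and of terms that contain only the preceding unknowns. We call its solution $U[\omega]$. The shape gradient flow is
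\begin{equation}\label{flow}
\partial_t\phi=w(t)\circ\phi,\qquad \phi(0)=\id|_{\Omega^0},\qquad U(t)=U[\Omega(t)],\qquad \Omega(t)=\phi(t)(\Omega^0).
\end{equation}

\begin{Assumption}\label{A1}
The domain $\Omega^0\subset\R^d$, $d\ge2$, is bounded and smooth, and $f,u_d\in C^\infty(\R^d)$. The flow \eqref{flow} has a solution $\phi\in C^\infty(\overline{\Omega^0}\times[0,T])$, and each $\phi(t)$ is an embedding of $\overline{\Omega^0}$.
\end{Assumption}

We use three classical facts \cite{ADN}, \cite[Chapter 3]{Tro}. Let $\Omega$ be of class $C^{l,1/2}$, $l\ge1$, and let $1<q<\infty$.
\begin{itemize}
\item[(E1)] The form $a_\Omega$ defines an isomorphism from $W^{1,q}(\Omega)$ onto $W^{1,q'}(\Omega)^*$.
\item[(E2)] If $a_\Omega(v,\chi)=(g,\chi)_\Omega+(G,\nabla\chi)_\Omega+(\gamma,\chi)_\Gamma$ for all $\chi$, and $0\le j\le l-2$, then
\[
\|v\|_{j+2,q,\Omega}\le C\big(\|g\|_{j,q,\Omega}+\|G\|_{j+1,q,\Omega}+\|\gamma\|_{j+1-1/q,q,\Gamma}\big).
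\]
\item[(E3)] If $\mathbb M\in C^{l-1,1/2}(\overline\Omega)$ is symmetric positive definite and $\int_\Omega(\mathbb M\DD v-G)\cdot\DD\chi=0$ for all $\chi$, then $\|v\|_{C^{l,1/2}}\le C\|G\|_{C^{l-1,1/2}}$.
\end{itemize}

\begin{Lemma}\label{smooth}
For every $l\ge1$, the map $\psi\mapsto U[\psi(\Omega^0)]\circ\psi$ is $C^\infty$ from the open set of embeddings in $C^{l,1/2}(\overline{\Omega^0})$ into $C^{l,1/2}(\overline{\Omega^0})$.
\end{Lemma}

\begin{proof}
Pulled back to $\Omega^0$, each of the three equations has the form in (E3). Here $\mathbb M$ and $G$ are smooth functions of $\DD\psi$ and of $\DD v$, where $v$ stands for the preceding unknowns. Composition with a smooth function is a smooth map on the Banach algebra $C^{l-1,1/2}$. By (E3) and a Neumann series, the solution depends smoothly on $(\mathbb M,G)$.
\end{proof}

In particular, \eqref{flow} is an ordinary differential equation with a smooth vector field in each space $C^{l,1/2}$.

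\section{The unfitted finite element method}

\subsection{Semi-discrete schemes}
Let $\tau=T/N\le1$ and $t_n=n\tau$. Fix an explicit Runge--Kutta method of order $r\ge1$,
\begin{equation}\label{RK}
y^{n,i}=y^n+\tau\sum_{l<i}c_{il}G^{n,l},\qquad y^{n+1}=y^n+\tau\sum_ib_iG^{n,i},
\end{equation}
where the slope $G^{n,i}$ is the vector field evaluated at the stage $y^{n,i}$. Note that $y^{n,1}=y^n$.

\begin{Lemma}\label{gron}
Let two sequences in a normed space be generated by \eqref{RK} from the same initial value, the second one being defined for $n\le N$. Let $0<\delta\le\infty$. Suppose that, whenever $\|y^{n,i}-\tilde y^{n,i}\|\le\delta$, the slope $G^{n,i}$ is defined and
\[
\|G^{n,i}-\tilde G^{n,i}\|\le L\|y^{n,i}-\tilde y^{n,i}\|+\varepsilon .
\]
There is a constant $C_L$ such that, if $C_L\varepsilon\le\delta$, all stages are defined and $\|y^{n,i}-\tilde y^{n,i}\|\le C_L\varepsilon$.
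\end{Lemma}

\begin{proof}
Put $e_n=\|y^n-\tilde y^n\|$. As long as the preceding stages differ by at most $\delta$, induction on $i$ gives $\|y^{n,i}-\tilde y^{n,i}\|\le C(e_n+\tau\varepsilon)$ and $e_{n+1}\le(1+C\tau)e_n+C\tau\varepsilon$. Now use induction on $n$.
\end{proof}

Let $k\ge1$ and $m\ge1$ be the degrees introduced below, and put $l_0=k+m+3$. Let $\psi^n,\psi^{n,i}$ be the result of applying \eqref{RK} to \eqref{flow}, with all elliptic problems solved exactly. By Lemma \ref{smooth} and compactness, any fixed number of derivatives of the vector field are bounded in a neighborhood of the trajectory. The Taylor expansion proof of convergence \cite[Chapter II]{HNW} holds in Banach spaces, so for small $\tau$
\begin{equation}\label{timeerr}
\|\psi^n-\phi(t_n)\|_{C^{l_0,1/2}}\le C\tau^r,\qquad \|\psi^{n,i}-\phi(t_n)\|_{C^{l_0,1/2}}\le C\tau .
\end{equation}
We call the maps $\phi(t)$ and $\psi^{n,i}$ \emph{reference maps}. Their images are uniformly of class $C^{l_0,1/2}$, and the corresponding solutions $U$ are uniformly bounded in $C^{l_0,1/2}$. We extend each such $U$ to $\R^d$, with support in a fixed ball and with uniformly bounded $C^{l_0}$ norm. Any extension with these properties may be used.

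\subsection{Interface-tracking and finite element meshes}
Fix points $y_j\in\Gamma^0$ with spacing of order $\eta$. A \emph{reconstruction} $S$ assigns to $Y:\Gamma^0\to\R^d$ a Lipschitz map $SY$ that depends only on the control points $\Bp_j=Y(y_j)$ and satisfies $SY(y_j)=\Bp_j$. For a fixed $R>0$ write
\[
\osc E(y)=\sup\{|E(y')-E(y)|:\ y'\in\Gamma^0,\ |y'-y|\le R\eta\}.
\]

\begin{Assumption}\label{A2}
There are $m\ge1$ and $R,\delta_0>0$ such that the following hold on $\Gamma^0$ for small $\eta$, for $1\le q\le\infty$, and for all $Y,\tilde Y$ within $W^{1,\infty}$ distance $\delta_0$ of the same $\phi(t)|_{\Gamma^0}$.
\begin{itemize}
\item[(R1)] $\|(SY-Y)-(S\tilde Y-\tilde Y)\|_{L^q}+\eta\|\nabla(SY-S\tilde Y)\|_{L^q}\le C\|\osc(Y-\tilde Y)\|_{L^q}$.
\item[(R2)] $\|SY-Y\|_{L^\infty}+\eta\|\nabla(SY-Y)\|_{L^\infty}\le C_M\eta^{m+1}$ if $\|Y\|_{C^{m+1}}\le M$.
\item[(R3)] $\|\nabla(SY-Y)\|_{L^\infty}+\eta\|SY\|_{W^{2,\infty}}\le C(\|\osc\nabla Y\|_{L^\infty}+\eta)$ if $Y\in C^1$.
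\end{itemize}
\end{Assumption}

We verify this for two reconstructions.

\smallskip
\emph{(I) Chordal cubic splines.} Let $d=2$, let $\Gamma^0$ be a closed curve parametrized by arc length, and let $y_j=j\eta$. Put $L_0=0$ and $L_{j+1}=L_j+|\Bp_{j+1}-\Bp_j|$. Let $\BZ$ be the periodic $C^2$ cubic spline with knots $L_j$ and $\BZ(L_j)=\Bp_j$. This is the curve used in \cite{GMZ}. To parametrize it over $\Gamma^0$, let $\lambda$ be the cubic spline with knots $y_j$, periodic derivative and $\lambda(y_j)=L_j$, and set $SY=\BZ\circ\lambda$. The function $\lambda$ will be seen to be increasing, so it does not change the curve.

\smallskip
\emph{(II) Local polynomials.} Let $d\ge2$ and $m\ge1$. Suppose that the $y_j$ have mutual distances at least $c\eta$ and that every point of $\Gamma^0$ is within $\eta$ of one of them. Take a smooth partition of unity $\varphi_j$, supported in $B(y_j,2\eta)$, with $\varphi_j(y_i)=\delta_{ij}$ and $|\nabla^i\varphi_j|\le C_i\eta^{-i}$. Let $\mathcal P_jY$ be the polynomial of degree at most $m$, in the coordinates of the tangent plane at $y_j$, that equals $\Bp_j$ at $y_j$ and fits the data in $B(y_j,R\eta/2)$ by least squares. Set $SY=\sum_j\varphi_j\mathcal P_jY$. This is a form of the modified Shepard method \cite{FN}.

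\begin{Lemma}\label{examples}
Assumption \ref{A2} holds for {\rm(I)} with $m=3$. It holds for {\rm(II)} with any $m\ge1$ if $R$ is a sufficiently large constant.
\end{Lemma}

\begin{proof}
(I) Put $D_j=(\Bp_{j+1}-\Bp_j)/\eta$, $\ell_j=|D_j|$, $T_j=D_j/\ell_j$ and $\varpi=\max_j|D_j-D_{j-1}|$. Then $\varpi\le2\delta_0+C\eta$. For small $\delta_0$ and $\eta$ we have $c\le\ell_j\le C$ and $\beta_j:=\ell_j/(\ell_{j-1}+\ell_j)\in[\frac14,\frac34]$. The slopes $M_j=\BZ'(L_j)$ and $\nu_j=\lambda'(y_j)$ solve
\begin{equation}\label{slopes}
\begin{aligned}
\beta_jM_{j-1}+2M_j+(1-\beta_j)M_{j+1}&=3\big(\beta_jT_{j-1}+(1-\beta_j)T_j\big),\\
\tfrac12\nu_{j-1}+2\nu_j+\tfrac12\nu_{j+1}&=\tfrac32(\ell_{j-1}+\ell_j).
\end{aligned}
\end{equation}
The off-diagonal row and column sums are at most $3/2$, so both matrices have inverses of norm at most $2$ on every $\ell^q$. Hence $\zeta_j:=(D_j,M_j,M_{j+1},\nu_j,\nu_{j+1})$ satisfies
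\begin{equation}\label{zeta}
|\zeta_j-(D_j,T_j,T_j,\ell_j,\ell_j)|\le C\varpi,\qquad \|\zeta-\tilde\zeta\|_{\ell^q}\le C\|D-\tilde D\|_{\ell^q}.
\end{equation}
In particular $\lambda'\ge c>0$. Writing both splines in Hermite form gives
\[
SY(y_j+\eta x)=\Bp_j+\eta\,\Psi(x,\zeta_j),\qquad 0\le x\le1,
\]
where $\Psi$ is a fixed function, smooth for $D_j\neq0$, and $\Psi(x,D_j,T_j,T_j,\ell_j,\ell_j)=xD_j$. The first bound in \eqref{zeta} yields $|(SY)'-D_j|+\eta|(SY)''|\le C\varpi$ on $[y_j,y_{j+1}]$, and (R3) follows. The second bound yields (R1), because $\eta|D_j-\tilde D_j|\le2\osc(Y-\tilde Y)$ at every point of that interval if $R\ge1$.

Property (R2) is a parametrized form of Floater's theorem \cite{Floater}. We have $\ell_j=|\int_0^1Y'(y_j+x\eta)\,dx|$, so the $i$th differences of $(L_j)$ are $O(\eta^i)$ for $1\le i\le4$. Consecutive cubics interpolating four of the $L_j$ therefore differ by $O(\eta^4)$. Blending them by a partition of unity gives a function $\Lambda$ with $\Lambda(y_j)=L_j$, periodic derivative $\Lambda'\ge c$, and bounded derivatives of orders one to four. Now $\lambda$ is the spline interpolant of $\Lambda$, and $\BZ$ is that of $Y\circ\Lambda^{-1}$. Both errors are $O(\eta^4)$, with derivatives $O(\eta^3)$, since the exact derivatives satisfy \eqref{slopes} up to $O(\eta^3)$. Composing gives (R2).

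(II) For large $R$, Markov's inequality shows that the boundedly many points $y_i$ in $B(y_j,R\eta/2)$ control the maximum on that ball of any polynomial of degree $m$. Thus $\mathcal P_j$ is linear, reproduces these polynomials, and satisfies $|\nabla^i\mathcal P_jY|\le C\eta^{-i}\max|Y(y_l)|$ there. In $SY-Y=\sum_j\varphi_j(\mathcal P_jY-Y)$, subtract from $Y$ its Taylor polynomial at $y_j$ of degree $0$, $m$ or $1$. This gives (R1), (R2) and (R3), respectively. For the derivatives in (R1) and the second derivatives in (R3), use that all derivatives of $\sum_j\varphi_j$ vanish.
\end{proof}

\begin{Lemma}\label{recon}
Let $X$ be the restriction to $\Gamma^0$ of a reference map, and let $Y,\tilde Y$ be close to $X$ in $W^{1,\infty}$. Let $d<q<\infty$ and $d/q<s\le1$. Then
\begin{align}
\tr{SY-S\tilde Y}_{s,q}&\le C\tr{Y-\tilde Y}_{s,q}\qquad(\text{also for }s=1,\ q=\infty),\label{S1}\\
\tr{SY-X}_{s,q}&\le C\big(\tr{Y-X}_{s,q}+\eta^{m+1-s+1/q}\big),\label{S2}\\
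\|SY-Y\|_{L^q}&\le C\big(\eta^{1-1/q}\tr{Y-X}_{1,q}+\eta^{m+1}\big),\label{S3}\\
\|SY-X\|_{C^{1,1/2}}&\le C\big(\|Y-X\|_{C^{1,1/2}}+\eta^{1/2}\big).\label{S4}
\end{align}
\end{Lemma}

\begin{proof}
Split the Slobodeckij or H\"older seminorm at distance $\lambda\le1$. For $0<\sigma<1$ and $q\le\infty$, on $\Gamma^0$ or on $\R^d$, this gives
\begin{equation}\label{split}
\|g\|_{W^{\sigma,q}}\le C\big(\|E\|_{W^{\sigma,q}}+\lambda^{-\sigma}\|g-E\|_{L^q}+\lambda^{1-\sigma}\|\nabla g\|_{L^q}\big).
\end{equation}
Take $\lambda=\eta$ and $\sigma=s-1/q>(d-1)/q$. Morrey's inequality on balls of radius $C\eta$ gives $\|\osc E\|_{L^q}\le C\eta^\sigma\tr{E}_{s,q}$. Then \eqref{S1} follows from (R1) and \eqref{split} with $g=SY-S\tilde Y$ and $E=Y-\tilde Y$. Its Lipschitz case follows from (R1) alone. For \eqref{S2}, add the bound for $g=SX-X$, $E=0$, given by (R2). Estimate \eqref{S3} follows from (R1) and (R2). For \eqref{S4}, use (R3) and \eqref{split} with $g=\nabla(SY-X)$, $E=\nabla(Y-X)$, $\sigma=\frac12$ and $q=\infty$.
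\end{proof}

Consider a uniform grid of closed cubes of side $h$. For a domain $\omega$, call a cube \emph{active} if it meets $\omega$, and let $\omega_h$ be the interior of the union of the active cubes. Let $V_h$ consist of the restrictions to $\omega_h$ of the continuous piecewise $Q_k$ functions, scalar or vector valued. Let $\mathcal E_{h,B}$ be the set of faces shared by two active cubes of which at least one meets $\partial\omega$. For a fixed $\alpha>0$ put
\[
\cJ_h(v,\chi)=\alpha\sum_{\mathfrak f\in\mathcal E_{h,B}}\sum_{i=1}^kh^{2i-1}\int_{\mathfrak f}\llbracket\partial_{\Bn}^iv\rrbracket\cdot\llbracket\partial_{\Bn}^i\chi\rrbracket,\qquad \cA_h=a_\omega+\cJ_h .
\]

\subsection{Fully discrete schemes}
The discrete solution $U_h[\omega]=(u_h,p_h,w_h)\in V_h$ is defined by
\begin{equation}\label{disc}
\cN_\omega(U_h;\chi)+\cJ_h(U_h,\chi)=0\qquad\forall\chi\in V_h .
\end{equation}
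These are three successive linear problems for $\cA_h$. If $Z(\Gamma^0)$ is the boundary of a bounded Lipschitz domain, we denote that domain by $\Omega[Z]$ and put
\[
F(Z)=w[\Omega[Z]]\circ Z,\qquad F_h(Z)=w_h[\Omega[Z]]\circ Z .
\]
The fully discrete method is \eqref{RK} for the field $Y\mapsto F_h(SY)$ with $Y^0=\id$. Only the values $\Bp_j^{n,i}=Y^{n,i}(y_j)$ have to be computed. We write
\[
Z^{n,i}=SY^{n,i},\qquad \Omega^{n,i}_\eta=\Omega[Z^{n,i}],\qquad U_h^{n,i}=U_h[\Omega_\eta^{n,i}],
\]
and drop the index $i$ when $i=1$. The active domain at time $t_n$ is $\Omega_h^n$, and the computed objective is $J_h^n=\frac12\int_{\Omega_\eta^n}|u_h^n-u_d|^2$. For the Euler method the update is $\Bp_j^{n+1}=\Bp_j^n+\tau w_h^n(\Bp_j^n)$. With reconstruction (I), this is the algorithm of \cite{GMZ}.

As in \cite{GMZ}, a discrete flow map is introduced for the analysis only. Let $\PP_\omega$ be Stein's extension operator \cite[Chapter VI, Theorem 5]{Stein}. It maps $W^{j,q}(\omega)$ to $W^{j,q}(\R^d)$ for all $j\ge0$ and $1\le q\le\infty$, with norms controlled by the Lipschitz character of $\omega$. We define $\phi_h^n,\phi_h^{n,i}$ by \eqref{RK}, with $\phi_h^0=\id$ and slopes $(\PP_{\Omega_\eta^{n,i}}w_h^{n,i})\circ\phi_h^{n,i}$. Then $\phi_h^n(y_j)=\Bp_j^n$. In \cite{GMZ} the velocity is extended by zero nodal values instead. That extension is not uniformly bounded in $H^1$, as constant functions show. The choice has no effect on any computed quantity.

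\section{Error Analysis}

Define the errors
\[
e_U^n=U_h^n-U(t_n),\qquad e_\phi^n=\phi_h^n-\phi(t_n),\qquad e_\Gamma^n=Z^n-\phi(t_n)|_{\Gamma^0}.
\]

\begin{Theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $k,r\ge1$. There is $\varepsilon_0>0$ such that, for all $\tau,h,\eta\le\varepsilon_0$, the method is well defined up to time $T$ and the domains $\Omega_\eta^n$ are uniformly Lipschitz. Moreover, the following hold for $0\le n\le N$.

{\rm(a)} For every $d<q<\infty$,
\[
\|e_\phi^n\|_{W^{1,q}(\Omega^0)}+\|e_U^n\|_{W^{1,q}(\Omega_h^n)}+\|e_\Gamma^n\|_{W^{1-1/q,q}(\Gamma^0)}\le C_q\big(\tau^r+h^k+\eta^{m+1/q}\big).
\]

{\rm(b)} For every $0<\epsilon<1$,
\[
\|e_\phi^n\|_{L^\infty(\Omega^0)}+\|e_U^n\|_{L^\infty(\Omega_\eta^n)}+\|e_\Gamma^n\|_{L^\infty(\Gamma^0)}\le C_\epsilon\big(\tau^r+h^{k+1-\epsilon}+\eta^{m+1-\epsilon}\big).
\]

{\rm(c)} For every $0<\epsilon<1$,
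\begin{align*}
\|e_U^n\|_{L^2(\Omega_\eta^n)}&\le C_\epsilon\big(\tau^r+(h+\eta^{1-\epsilon})(h^k+\eta^m)\big),\\
|J_h^n-J(\partial\Omega(t_n))|&\le C_\epsilon\big(\tau^r+(h^k+\eta^{1-\epsilon})(h^k+\eta^m)\big).
\end{align*}
\end{Theorem}

\begin{Remark}
The scheme of \cite{GMZ} has $d=2$, $m=3$ and $r=1$. Since $W^{1,q}\subset H^1$, and the Lagrange interpolant differs from $U(t_n)$ by $O(h^k)$, part {\rm(a)} bounds the errors considered there by $C(\tau+h^k+\eta^{7/2-\epsilon})$. Part {\rm(b)} also bounds the Hausdorff distance between the exact and computed boundaries. We assume more smoothness than is listed in \cite[Theorem 4.1]{GMZ}, which asks for $C^2$ domains and $C^k$ solutions, although the interpolation estimates in its proof use $H^{k+1}$.
\end{Remark}

Sections 4.1--4.4 concern a single perturbed domain. The estimates are combined over time in Section 4.5.

\subsection{Construction and estimation of the auxiliary map}
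Fix a reference map $\psi$. Put $\Omega=\psi(\Omega^0)$, $\Gamma=\partial\Omega$ and $X=\psi|_{\Gamma^0}$, and let $U=(u,p,w)$ be the extended solution on $\Omega$. Let $Z:\Gamma^0\to\R^d$ satisfy
\[
\tr{Z-X}_{1,\infty}\le\delta .
\]
In Sections 4.1--4.4, $\delta$ and $h$ are smaller than a threshold that may depend on the exponents in the statement. All constants are uniform in $\psi$ and $Z$.

Extend $(Z-X)\circ X^{-1}$ from $\Gamma$ to a compactly supported field $\theta$ on $\R^d$. We use the usual linear lifting, given in boundary charts by $g\mapsto\int g(x'+x_dy)\varrho(y)\,dy$ with a mollifier $\varrho$. For $1<q\le\infty$,
\begin{equation}\label{lift}
\|\theta\|_{1,q}\le C\tr{Z-X}_{1,q},\quad \|\theta\|_{0,\infty}\le C\|Z-X\|_{L^\infty},\quad \|\theta\|_{C^{1,1/2}}\le C\|Z-X\|_{C^{1,1/2}} .
\end{equation}
Then $\Phi=\id+\theta$ is a bi-Lipschitz map of $\R^d$ with $\Phi\circ X=Z$. The domain $\omega:=\Phi(\Omega)=\Omega[Z]$ is uniformly Lipschitz. We write $U_h=U_h[\omega]$ and $\PP=\PP_\omega$. By \eqref{lift} and Lemma \ref{smooth} with $l=1$, if $\|Z-X\|_{C^{1,1/2}}\le\delta$ then
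\begin{equation}\label{schauder}
\|U[\omega]\circ\Phi\|_{C^{1,1/2}(\overline\Omega)}\le C,\qquad \|F(Z)-F(X)\|_{C^{1,1/2}}\le C\|Z-X\|_{C^{1,1/2}} .
\end{equation}

For every cube $Q$ of side $\lambda\le5$ and $1\le q<\infty$, the uniform Lipschitz property gives the trace inequality
\begin{equation}\label{trace}
\|v\|_{0,q,Q\cap\partial\omega}+\|v\|_{0,q,\partial Q}\le C\lambda^{-1/q}\big(\|v\|_{0,q,Q}+\lambda\|\nabla v\|_{0,q,Q}\big).
\end{equation}
Define
\[
|v|_{\cJ,q}^q=\sum_{\mathfrak f\in\mathcal E_{h,B}}\sum_{i=1}^kh^{(i-1)q+1}\|\llbracket\partial_{\Bn}^iv\rrbracket\|_{0,q,\mathfrak f}^q ,
\]
with the usual modification for $q=\infty$. For $v,\chi\in V_h$, we have $|\cJ_h(v,\chi)|\le\alpha|v|_{\cJ,q}|\chi|_{\cJ,q'}$ and $|v|_{\cJ,q}\le C\|\nabla v\|_{0,q,\omega_h}$.

Let $I_h$ be the Lagrange interpolant and $\pi_h$ the Scott--Zhang interpolant \cite{SZ} on the whole grid. Polynomials have no jumps, so local polynomial approximation gives
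\begin{align}
\|v-\pi_hv\|_{1,q,\omega_h}+|\pi_hv|_{\cJ,q}&\le Ch^j\|v\|_{j+1,q},\qquad 0\le j\le k,\label{int1}\\
\|v-\pi_hv\|_{1,q,\omega_h}+|\pi_hv|_{\cJ,q}&\le C\big(\min\{h\|\nabla\zeta\|_{0,q},\,h^{1/2}\|\zeta\|_{C^{1/2}}\}+\|\nabla v-\zeta\|_{0,q}\big)\label{int2}
\end{align}
for $1\le q\le\infty$ and any field $\zeta$.

\begin{Lemma}\label{chain}
For $v\in V_h$ and $1\le q\le\infty$,
\begin{equation}\label{coerc}
\|v\|_{1,2,\omega_h}^2\le C\cA_h(v,v),\qquad \|v\|_{0,q,\omega_h}\le C\big(\|v\|_{0,q,\omega}+h\|\nabla v\|_{0,q,\omega_h}\big).
\end{equation}
In particular \eqref{disc} is uniquely solvable. Moreover, $v$ has an extension from $\omega_h$ to $\R^d$ with $\|v\|_{1,q}\le C\|v\|_{1,q,\omega_h}$.
\end{Lemma}

\begin{proof}
An active cube has an interior point in $\omega$, and this point is the vertex of a cone of fixed size contained in $\omega$. Follow a ray near the axis of the cone that avoids the $(d-2)$-dimensional faces of the grid. Within distance $Ch$ it enters a cube contained in $\omega$. Stop at the first such cube. The cubes crossed form a chain of bounded length, linked by faces in $\mathcal E_{h,B}$.

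The polynomials on two linked cubes differ by $\sum_{i=1}^k\llbracket\partial_{\Bn}^iv\rrbracket x_{\Bn}^i/i!$, where $x_{\Bn}$ is the normal coordinate. Summing along the chains gives the first inequality, as in \cite{Burman,MZZ}. Poincar\'e's inequality on pairs of linked cubes gives the second.

Finally let $v_1=\pi_h\PP v$. The second inequality gives $\|v-v_1\|_{0,q,\omega_h}\le Ch\|v\|_{1,q,\omega_h}$. Extend $v-v_1$ by zero nodal values, use an inverse inequality, and add $v_1$.
\end{proof}

\subsection{Consistency estimate}
Let $\mathbb A(x)$ be the derivative of $\mathcal F(x,\cdot)$ at $\DD U(x)$, and set $B_\omega(v,\chi)=\int_\omega\mathbb A\DD v\cdot\DD\chi$. This form is again triangular. For $e=U_h-U$,
\begin{equation}\label{taylor}
\cN_\omega(U_h;\chi)=\cN_\omega(U;\chi)+B_\omega(e,\chi)+\int_\omega\mathcal Q\cdot\DD\chi,\qquad |\mathcal Q|\le C|\DD e|^2 .
\end{equation}
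A change of variables gives
\begin{equation}\label{pert}
|B_\omega(v,\chi)-B_\Omega(v\circ\Phi,\chi\circ\Phi)|\le C\int_\Omega|\DD\theta|\,|\DD(v\circ\Phi)|\,|\DD(\chi\circ\Phi)| ,
\end{equation}
and the same holds for $a_\omega$. By (E1) and triangularity, $B_\Omega$ is an isomorphism from $W^{1,q}$ onto $(W^{1,q'})^*$. By \eqref{pert} and a Neumann series, so is $B_\omega$.

We shall use the dual problem
\begin{equation}\label{dual}
B_\Omega(v,z)=(v,g)_\Omega+(v,\gamma)_\Gamma\qquad\forall v .
\end{equation}
Apply (E2) to $z_w$, $z_p$ and $z_u$ in turn, and extend $z$ to $\R^d$. For $0\le j\le k-1$ this gives
\begin{equation}\label{dualreg}
\|z\|_{j+2,q'}\le C\big(\|g\|_{j,q',\Omega}+\|\gamma\|_{j+1/q,q',\Gamma}\big).
\end{equation}
If $q\ge2$ and $d<q_1<\infty$, then
\begin{equation}\label{pert2}
|B_\omega(v,z)-B_\Omega(v\circ\Phi,z)|\le C\|\theta\|_{1,q_1}\|v\|_{1,q,\omega}\|z\|_{2,q'} .
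\end{equation}
Indeed, Sobolev's inequality bounds the $L^{q'}$ norms of $|\DD\theta||\DD z|$ and $|\DD\theta||(\DD z)\circ\Phi|$ by $C\|\theta\|_{1,q_1}\|z\|_{2,q'}$. Integration along segments gives $\|(\DD z)\circ\Phi-\DD z\|_{0,q'}\le C\|\theta\|_{0,\infty}\|z\|_{2,q'}$. So $\|z\circ\Phi-z\|_{1,q'}\le C\|\theta\|_{1,q_1}\|z\|_{2,q'}$, and \eqref{pert2} follows from \eqref{pert}.

\begin{Lemma}\label{consist}
Let $H=\mathcal F(\cdot,\DD U)$ and $2\le q<\infty$. There is a bilinear form $L$, with $|L(\theta,\hat\chi)|\le C\int_\Omega|\DD\theta||\DD\hat\chi|$, such that
\begin{equation}\label{resid}
|\cN_\omega(U;\chi)-L(\theta,\chi\circ\Phi)|\le C\int_\Omega|\DD\theta|^2|\DD(\chi\circ\Phi)|
\end{equation}
and
\begin{equation}\label{hadamard}
L(\theta,z)=\int_\Gamma(H\cdot\DD z)\,\theta\cdot\Bn\qquad\forall z\in W^{2,q'}(\Omega).
\end{equation}
The solution of $B_\Omega(\hat V,\cdot)=-L(\theta,\cdot)$ satisfies
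\begin{equation}\label{Vhat}
\|\hat V\|_{s,q,\Omega}\le C\tr{Z-X}_{s,q},\qquad 1/q<s\le1 .
\end{equation}
\end{Lemma}

\begin{proof}
Pull $\int_\omega H\cdot\DD\chi$ back to $\Omega$ and expand the integrand in $\DD\theta$. The term of order zero is $\cN_\Omega(U;\chi\circ\Phi)=0$. Let $L$ be the linear term. Since $H\in C^2$, we obtain \eqref{resid}.

For smooth $\theta$ and $z$, $L(\theta,z)$ is the derivative at $\lambda=0$ of the integral of $H\cdot\DD(z\circ(\id+\lambda\theta)^{-1})$ over $(\id+\lambda\theta)(\Omega)$. By the transport formula,
\[
L(\theta,z)=\int_\Gamma(H\cdot\DD z)\,\theta\cdot\Bn-\cN_\Omega\big(U;(\theta\cdot\nabla)z\big).
\]
The last term vanishes, and \eqref{hadamard} follows by density.

The map $Z-X\mapsto\hat V$ is linear, and \eqref{lift} gives \eqref{Vhat} for $s=1$. For $z$ as in \eqref{dual} with $\gamma=0$, we have $(\hat V,g)_\Omega=-L(\theta,z)$. The trace of $\DD z$ is bounded in $W^{1/q,q'}(\Gamma)$ by $C\|g\|_{0,q',\Omega}$. Hence \eqref{hadamard} gives $\|\hat V\|_{0,q,\Omega}\le C\|Z-X\|_{W^{-1/q,q}(\Gamma^0)}$. Real interpolation \cite{Triebel} between these two bounds gives \eqref{Vhat}.
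\end{proof}

\subsection{Stability estimate}
For a functional $\ell$ on $V_h$, put $\|\ell\|_{*,q}=\sup_{\chi\in V_h}\ell(\chi)/\|\chi\|_{1,q',\omega_h}$.

\begin{Lemma}\label{stab}
For $2\le q<\infty$ and $v_h\in V_h$,
\begin{equation}\label{Pq}
\|v_h\|_{1,q,\omega_h}\le C\|\cA_h(v_h,\cdot)\|_{*,q} .
\end{equation}
The same holds with $B_\omega+\cJ_h$ in place of $\cA_h$.
\end{Lemma}

\begin{proof}
The last assertion follows from \eqref{Pq} by triangularity. For $q=2$, \eqref{Pq} follows from \eqref{coerc}. We assume it for some $q_0\ge2$ and prove it for $0<1/q_0-1/q\le1/(4d)$. Finitely many such steps reach every $q<\infty$.

\emph{Step 1: localization.} We claim that, for every integer $M\ge1$ with $\rho:=Mh\le1$ and every $\xi\in V_h$,
\begin{equation}\label{garding}
\|\xi\|_{1,q,\omega_h}\le CM^{1/4}\|\cA_h(\xi,\cdot)\|_{*,q}+CM^{-1/4}h^{-1}\|\xi\|_{0,q,\omega_h},
\end{equation}
with $C$ independent of $M$. By the Hahn--Banach theorem, $\cA_h(\xi,\chi)=\int_{\omega_h}G\cdot\DD\chi$ with $\|G\|_{0,q,\omega_h}\le C\|\cA_h(\xi,\cdot)\|_{*,q}$.

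Tile $\R^d$ by blocks $Q$ of $M^d$ grid cubes, and let $Q^*$ be the concentric cube of side $5\rho$. Choose a cutoff $\kappa$ that equals $1$ on $Q$, is supported in the concentric cube of side $3\rho$, and satisfies $|\nabla^i\kappa|\le C\rho^{-i}$ for $i\le2$. Write $\|\cdot\|_Q$ for the norm of $L^{q_0}(Q^*\cap\omega_h)$.

Let $\chi\in V_h$ with $\|\chi\|_{1,q_0',\omega_h}=1$, and extend it by Lemma \ref{chain}. Let $c$ be its mean on $Q^*$ and put $\chi_0=\chi-c$. Then
\begin{equation}\label{poinc}
\|c\|_{0,q_0',Q^*}+\rho^{-1}\|\chi_0\|_{0,q_0',Q^*}+\|\nabla\chi_0\|_{0,q_0',Q^*}\le C,
\end{equation}
and so $|\cA_h(I_h(\kappa\xi),c)|\le C\|\xi\|_Q$.

For $v\in V_h$, an active cube $K$ and $x_0\in K$, write
\begin{equation}\label{super}
\kappa v=\kappa(x_0)v+v(x_0)\nabla\kappa(x_0)\cdot(x-x_0)+\varrho_v .
\end{equation}
The first two terms are reproduced by $I_h$. Taylor's formula and inverse inequalities give, for $1\le b\le\infty$,
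\[
\|\varrho_v\|_{1,b,K}+\|I_h\varrho_v\|_{1,b,K}\le Ch\rho^{-1}\big(\|\nabla v\|_{0,b,K}+\rho^{-1}\|v\|_{0,b,K}\big).
\]
For $v=\xi$ the right-hand side is at most $C\rho^{-1}\|\xi\|_{0,b,K}$. For $v=\chi_0$ and $b=q_0'$ it sums to at most $Ch\rho^{-1}$, by \eqref{poinc}. This last term will be paired with $\DD\xi$, which is bounded by $Ch^{-1}\|\xi\|_Q$.

On a penalized face, use \eqref{super} on both adjacent cubes with $x_0$ the center of the face. The affine term has no jumps. The terms containing $\kappa(x_0)$ cancel in $\cJ_h(I_h(\kappa\xi),\chi_0)-\cJ_h(\xi,I_h(\kappa\chi_0))$. Altogether,
\[
\cA_h(I_h(\kappa\xi),\chi_0)-\cA_h(\xi,I_h(\kappa\chi_0))=a_\omega(\kappa\xi,\chi_0)-a_\omega(\xi,\kappa\chi_0)+O(\rho^{-1}\|\xi\|_Q).
\]
Integration by parts gives
\[
a_\omega(\kappa\xi,\chi_0)-a_\omega(\xi,\kappa\chi_0)=\int_\omega\xi\,(2\nabla\kappa\cdot\nabla\chi_0+\chi_0\Delta\kappa)-\int_{\partial\omega}\xi\chi_0\,\partial_{\Bn}\kappa .
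\]
The volume integral is at most $C\rho^{-1}\|\xi\|_Q$. In the boundary integral, apply \eqref{trace} to $\xi$ on the grid cubes and to $\chi_0$ on $Q^*$. This bounds it by
\[
C\rho^{-1}h^{-1/q_0}\rho^{1/q_0}\|\xi\|_Q\le CM^{-1/2}h^{-1}\|\xi\|_Q .
\]
Also $|\cA_h(\xi,I_h(\kappa\chi_0))|\le C\|G\|_Q$. We may now apply \eqref{Pq}, with exponent $q_0$, to $I_h(\kappa\xi)$, which equals $\xi$ on $Q$:
\[
\|\xi\|_{1,q_0,Q\cap\omega_h}\le C\big(\|G\|_Q+M^{-1/2}h^{-1}\|\xi\|_Q\big).
\]
Pass from $q_0$ to $q$ by an inverse inequality on the left and by H\"older's inequality on the right. This costs a factor $CM^{d/q_0-d/q}\le CM^{1/4}$. Summing the $q$th powers over the blocks proves \eqref{garding}.

\emph{Step 2: duality.} Put $A=\|v_h\|_{1,q,\omega_h}$ and $\Lambda=\|\cA_h(v_h,\cdot)\|_{*,q}\le CA$. Given $z\in W^{2,q'}(\Omega)$, extend it by $\PP_\Omega$ and put $\tilde z=z\circ\Phi^{-1}$. We have
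\[
a_\omega(v_h,\tilde z)=\cA_h(v_h,\pi_h\tilde z)+a_\omega(v_h,\tilde z-\pi_h\tilde z)-\cJ_h(v_h,\pi_h\tilde z).
\]
Use \eqref{int2} with $\zeta=(\nabla z)\circ\Phi^{-1}$, for which $|\nabla\tilde z-\zeta|\le C\delta|\zeta|$, and then use \eqref{pert}. This gives
\[
|a_\Omega(v_h\circ\Phi,z)|\le C(\Lambda+\delta A)\|z\|_{1,q',\Omega}+ChA\|z\|_{2,q',\Omega} .
\]
By the Hahn--Banach theorem, the functional on the left is a sum $\ell_1+\ell_2$, where $\ell_1$ and $\ell_2$ are bounded by the first and second term, respectively. By (E1), the solution of $a_\Omega(v_1,\cdot)=\ell_1$ satisfies $\|v_1\|_{1,q,\Omega}\le C(\Lambda+\delta A)$. By (E2) and duality, $\|v_h\circ\Phi-v_1\|_{0,q,\Omega}\le ChA$.

Set $\xi=v_h-\pi_h\PP(v_1\circ\Phi^{-1})$. Then
\[
\|v_h-\xi\|_{1,q,\omega_h}+\|\cA_h(\xi,\cdot)\|_{*,q}\le C(\Lambda+\delta A).
\]
Also $\|\xi\|_{0,q,\omega}\le ChA$, and hence $\|\xi\|_{0,q,\omega_h}\le ChA$ by \eqref{coerc}. Inserting these bounds in \eqref{garding} yields
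\[
A\le CM^{1/4}(\Lambda+\delta A)+CM^{-1/4}A .
\]
Choose $M$ large, then $\delta$ small and $h\le1/M$. This proves \eqref{Pq}.
\end{proof}

\begin{Lemma}\label{nonlin}
Let $d<q<\infty$, and let $v_h\in V_h$ satisfy $\|v_h\|_{1,\infty,\omega_h}\le C_0$. Put
\[
\mathcal R=\|\cN_\omega(v_h;\cdot)+\cJ_h(v_h,\cdot)\|_{*,q}.
\]
If $\mathcal R\le C_0h^{d/q}$ or $\|U_h\|_{1,\infty,\omega_h}\le C_0$, then $\|U_h-v_h\|_{1,q,\omega_h}\le C\mathcal R$, where $C$ depends on $C_0$.
\end{Lemma}

\begin{proof}
The first two equations are linear, so Lemma \ref{stab} gives the bound for the components $u$ and $p$. Under either hypothesis $u_h$ and $p_h$ are then bounded in $W^{1,\infty}(\omega_h)$, in the first case by an inverse inequality. The integrand of $\mathrm dJ$ is Lipschitz in $(\DD u,\DD p)$ on bounded sets. Lemma \ref{stab} now gives the bound for $w$.
\end{proof}

\subsection{Estimates for the discrete velocity}
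The first estimate compares $U_h$ with the exact solution on a domain that is only of class $C^{1,1/2}$. Put
\[
\tn{E}=\tr{E}_{1,\infty}+h^{-1/4}\tr{E}_{1,4d}.
\]

\begin{Lemma}\label{rough}
If $\|Z_*-X\|_{C^{1,1/2}}\le\delta$ and $\tn{Z-Z_*}\le1$, then
\[
\|U_h\|_{1,\infty,\omega_h}\le C,\qquad \tn{F_h(Z)-F(Z_*)}\le C\big(\tn{Z-Z_*}+h^{1/4}\big).
\]
\end{Lemma}

\begin{proof}
Let $\theta_*$ and $\Phi_*$ be associated with $Z_*$. By \eqref{schauder}, $W:=U[\Omega[Z_*]]\circ\Phi_*$ has an extension that is bounded in $C^{1,1/2}(\R^d)$. Put $v=W\circ\Phi^{-1}$ and $\zeta=(\nabla W(\nabla\Phi_*)^{-1})\circ\Phi^{-1}$. Then $\zeta$ is bounded in $C^{1/2}$, and $|\nabla v-\zeta|\le C|\nabla(\theta-\theta_*)|\circ\Phi^{-1}$. The lifting is linear, so \eqref{int2} and \eqref{lift} give
\begin{equation}\label{vint}
\|v-\pi_hv\|_{1,b,\omega_h}+|\pi_hv|_{\cJ,b}\le C\big(h^{1/2}+\tr{Z-Z_*}_{1,b}\big),\qquad b\in\{4d,\infty\}.
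\end{equation}
Pulled back to $\Omega$, the integrand of $\cN_\omega(v;\chi)$ is a smooth function of $(x,\DD\theta,\DD W)$ multiplied by $\DD(\chi\circ\Phi)$. The integral vanishes when $\DD\theta$ is replaced by $\DD\theta_*$. With $q=4d$, it follows that $\|\cN_\omega(v;\cdot)\|_{*,q}\le C\tr{Z-Z_*}_{1,q}$.

Consequently the residual of $v_h=\pi_hv$ satisfies
\[
\mathcal R\le Ch^{1/4}\big(h^{1/4}+\tn{Z-Z_*}\big)\le Ch^{d/q}.
\]
Lemma \ref{nonlin}, an inverse inequality and \eqref{vint} give
\[
\|U_h-v\|_{1,\infty,\omega_h}+h^{-1/4}\|U_h-v\|_{1,q,\omega_h}\le C\big(h^{1/4}+\tn{Z-Z_*}\big).
\]
The difference $F_h(Z)-F(Z_*)$ is the velocity component of $(U_h-v)\circ\Phi\circ X$. The trace theorem on $\Omega$ completes the proof.
\end{proof}

The second estimate compares $U_h$ with the smooth solution $U$.

\begin{Lemma}\label{fine}
Let $\|U_h\|_{1,\infty,\omega_h}\le C_0$ and $d<q<\infty$. Put $e=U_h-U$ and $\Eh=h^k+\tr{Z-X}_{1,2q}$.

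{\rm(i)} We have
\[
\|e\|_{1,q,\omega_h}+|U_h|_{\cJ,q}+\tr{F_h(Z)-F(X)}_{1,q}\le C\big(h^k+\tr{Z-X}_{1,q}\big).
\]

{\rm(ii)} For $d/q<s<1$,
\[
\|e\|_{s,q,\omega}+\tr{F_h(Z)-F(X)}_{s,q}\le C\big(\tr{Z-X}_{s,q}+h^{k+1-s}+\Eh^{2-s}\big).
\]

{\rm(iii)} For $0\le j\le k-1$, put $\mathcal D_j=\tr{Z-X}_{-j,2}+h^{j+1}\Eh+\Eh^2$. Then
\begin{gather*}
\tr{F_h(Z)-F(X)}_{-j,2}\le C\mathcal D_j,\qquad \|e\|_{0,2,\omega}\le C\mathcal D_0,\\
\Big|\tfrac12\int_\omega|u_h-u_d|^2-J(\Gamma)\Big|\le C\mathcal D_{k-1}.
\end{gather*}
\end{Lemma}

\begin{proof}
We have
\begin{equation}\label{Fdiff}
F_h(Z)-F(X)=(w_h-w)\circ\Phi\circ X+(w\circ Z-w\circ X).
\end{equation}
The last term is $Z-X$ multiplied by a uniformly Lipschitz matrix. In (i) and (ii), the trace theorem therefore reduces the bound for $F_h(Z)-F(X)$ to the bound for $e$.

\emph{Proof of} (i). By \eqref{int1}, \eqref{resid} and \eqref{lift}, the residual of $\pi_hU$ is at most $C(h^k+\tr{Z-X}_{1,q})$. Apply Lemma \ref{nonlin} and \eqref{int1}.

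\emph{Linearization.} By (i) with exponent $2q$, we have $\|e\|_{1,2q,\omega}+|U_h|_{\cJ,2q}\le C\Eh$. With $\mathcal Q$ from \eqref{taylor}, define $V\in W^{1,2q}(\omega)$ by
\[
B_\omega(V,\chi)=-\cN_\omega(U;\chi)-\int_\omega\mathcal Q\cdot\DD\chi\qquad\forall\chi\in W^{1,(2q)'}(\omega).
\]
Since $\DD e$ is bounded, $|\mathcal Q|\le C|\DD e|$, and so $\|V\|_{1,2q,\omega}\le C\Eh$. By \eqref{pert}, \eqref{resid} and $|\mathcal Q|\le C|\DD e|^2$, the functional $B_\Omega(V\circ\Phi-\hat V,\cdot)$ has norm at most $C\Eh^2$ on $W^{1,q'}(\Omega)$. Thus
\begin{equation}\label{VV}
\|V\circ\Phi-\hat V\|_{1,q,\Omega}\le C\Eh^2 .
\end{equation}
Moreover, \eqref{disc} and \eqref{taylor} give the Galerkin relation
\begin{equation}\label{orth}
B_\omega(e-V,\chi)+\cJ_h(U_h,\chi)=0\qquad\forall\chi\in V_h .
\end{equation}
Let $z$ solve \eqref{dual}, and let $b\in\{2,q\}$. Combining \eqref{pert2} and \eqref{orth}, we obtain
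\begin{equation}\label{AN}
\begin{aligned}
&((e-V)\circ\Phi,g)_\Omega+((e-V)\circ\Phi,\gamma)_\Gamma\\
&\qquad=B_\omega(e-V,z-\pi_hz)-\cJ_h(U_h,\pi_hz)+O\big(\Eh^2\|z\|_{2,b'}\big).
\end{aligned}
\end{equation}

\emph{Proof of} (ii). Put $v=U+\PP V$, $y=v-I_hv$ and $\xi=U_h-I_hv$, so that $e-V=\xi-y$ in $\omega$. For an active cube $K$, let $\epsilon_K$ be the error of best uniform approximation of $v$ by polynomials of total degree $k$ on the concentric cube of side $3h$. Let $\mu^q=\sum_Kh^d\epsilon_K^q$. Morrey's inequality gives
\begin{equation}\label{mu}
\mu\le C\big(h^{k+1}+h^s\|V\|_{s,q,\omega}\big),\qquad \mu\le Ch\Eh .
\end{equation}
Also $\|y\|_{0,\infty,K}\le C\epsilon_K$ and $|I_hv|_{\cJ,q}\le Ch^{-1}\mu$.

Let $\chi$ be of class $W^{2,q'}$ on each cube. Integrate by parts on $K\cap\omega$ to remove the derivative from $y$, and use \eqref{trace} with exponent one. This gives
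\begin{equation}\label{parts}
\begin{aligned}
|B_\omega(y,\chi)|&\le C\sum_K\epsilon_K\big(h^{-1}\|\chi\|_{1,1,K}+\|\nabla^2\chi\|_{0,1,K}\big)\\
&\le C\mu\Big(h^{-1}\|\chi\|_{1,q',\omega_h}+\Big(\sum_K\|\nabla^2\chi\|_{0,q',K}^{q'}\Big)^{1/q'}\Big).
\end{aligned}
\end{equation}
By \eqref{orth}, $B_\omega(\xi,\chi)+\cJ_h(\xi,\chi)=B_\omega(y,\chi)-\cJ_h(I_hv,\chi)$ for $\chi\in V_h$. Lemma \ref{stab}, \eqref{parts} and an inverse inequality give
\[
\|\xi\|_{1,q,\omega_h}+|U_h|_{\cJ,q}\le Ch^{-1}\mu .
\]

Now use \eqref{AN} with $b=q$, $\gamma=0$ and $\|g\|_{0,q',\Omega}=1$. By \eqref{int1} and \eqref{dualreg}, the terms $B_\omega(\xi,z-\pi_hz)$ and $\cJ_h(U_h,\pi_hz)$ are $O(\mu)$. So is $B_\omega(y,z-\pi_hz)$, by \eqref{parts}. Since $\|y\|_{0,q,\omega}\le C\mu$, we conclude that $\|\xi\|_{0,q,\omega}\le C(\mu+\Eh^2)$. The interpolation inequality and $h^{-1}\mu\le C\Eh$ yield
\[
\|\xi\|_{s,q,\omega}\le C(\mu+\Eh^2)^{1-s}(h^{-1}\mu)^s\le C\big(h^{-s}\mu+\Eh^{2-s}\big).
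\]
Next, $\|I_hU-U\|_{s,q}\le Ch^{k+1-s}$. Morrey's inequality and \eqref{split} with $\lambda=h$ give $\|I_h\PP V\|_{s,q}\le C\|V\|_{s,q,\omega}$. As $e=\xi+(I_hU-U)+I_h\PP V$, it follows from \eqref{mu} that
\[
\|e\|_{s,q,\omega}\le C\big(h^{k+1-s}+\|V\|_{s,q,\omega}+\Eh^{2-s}\big).
\]
Finally, $\|V\|_{s,q,\omega}\le C(\tr{Z-X}_{s,q}+\Eh^2)$ by \eqref{Vhat} and \eqref{VV}.

\emph{Proof of} (iii). Let $\|g\|_{H^j(\Omega)}+\|\gamma\|_{H^{j+1/2}(\Gamma)}\le1$, so that $\|z\|_{j+2,2}\le C$. By \eqref{int1}, the right-hand side of \eqref{AN} with $b=2$ is $O(h^{j+1}\Eh+\Eh^2)$. By \eqref{hadamard},
\[
|(\hat V,g)_\Omega+(\hat V,\gamma)_\Gamma|=\Big|\int_\Gamma(H\cdot\DD z)\,\theta\cdot\Bn\Big|\le C\tr{Z-X}_{-j,2},
\]
because the trace of $\DD z$ is bounded in $H^{j+1/2}(\Gamma)$. Together with \eqref{VV}, this proves
\begin{equation}\label{neg}
|(e\circ\Phi,g)_\Omega+(e\circ\Phi,\gamma)_\Gamma|\le C\mathcal D_j .
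\end{equation}
Taking $j=0$ and $\gamma=0$ gives the $L^2$ bound. Taking $g=0$ bounds the first term in \eqref{Fdiff}. The second term equals $(\nabla w\circ X)(Z-X)+O(\Eh^2)$ pointwise, and $\nabla w\circ X$ is a bounded multiplier on $H^{-j-1/2}(\Gamma^0)$. Finally, a change of variables and Taylor expansion give
\[
\tfrac12\int_\omega|u_h-u_d|^2-J(\Gamma)=\big(u-u_d,(u_h-u)\circ\Phi\big)_\Omega+\tfrac12\int_\Gamma|u-u_d|^2\,\theta\cdot\Bn+O(\Eh^2).
\]
The first term is bounded by \eqref{neg} with $j=k-1$, and the second by $C\tr{Z-X}_{1-k,2}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Put $X^{n,i}=\psi^{n,i}|_{\Gamma^0}$. This is the Runge--Kutta sequence for the field $F$. We omit the indices $n,i$ in statements that hold at all stages. Unless stated otherwise, the reference map is $\psi^{n,i}$.

\emph{Step 1: exact solves on reconstructed domains.} Let $Y_*$ be the Runge--Kutta sequence for $Y\mapsto F(SY)$, starting from the identity. As long as $\|Y_*-X\|_{C^{1,1/2}}$ is below a small constant, \eqref{S4} and \eqref{schauder} give
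\[
\|F(SY_*)-F(X)\|_{C^{1,1/2}}\le C\big(\|Y_*-X\|_{C^{1,1/2}}+\eta^{1/2}\big).
\]
By Lemma \ref{gron}, for small $\eta$ the sequence $Y_*$ is defined at all stages, and
\[
\|Y_*-X\|_{C^{1,1/2}}+\|SY_*-X\|_{C^{1,1/2}}\le C\eta^{1/2}.
\]

\emph{Step 2: Lipschitz bounds.} Suppose that $\tn{Y-Y_*}$ is below a small constant. By \eqref{S1}, $\tn{SY-SY_*}\le C\tn{Y-Y_*}$, so Lemma \ref{rough} applies with $Z=SY$ and $Z_*=SY_*$. It gives
\[
\tn{F_h(SY)-F(SY_*)}\le C\big(\tn{Y-Y_*}+h^{1/4}\big).
\]
By Lemma \ref{gron}, for small $h$ the method is defined at all stages and $\tn{Y-Y_*}\le Ch^{1/4}$. Hence
\begin{equation}\label{apriori}
\tr{Y-X}_{1,\infty}+\tr{Z-X}_{1,\infty}\le C(h^{1/4}+\eta^{1/2}),\qquad \|U_h\|_{1,\infty,\omega_h}\le C .
\end{equation}
In particular the computed domains are uniformly Lipschitz, and the spacing of the control points stays comparable to $\eta$. The fields $\PP w_h$ are uniformly Lipschitz, so each $\phi_h^{n,i}$ is a composition of at most $N+1$ maps $\id+g$ with $\|g\|_{1,\infty}\le C\tau$. For small $\tau$, the maps $\phi_h^{n,i}$ are therefore uniformly bi-Lipschitz.

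The smallness conditions used so far define $\varepsilon_0$. Under them, the left-hand sides in (a)--(c) are bounded. If one of $\tau,h,\eta$ exceeds a given positive number, the right-hand sides are bounded below. We may therefore assume that $\tau,h,\eta$ are small depending on $q$ and $\epsilon$. By \eqref{apriori} and \eqref{timeerr}, Lemma \ref{fine} then applies at every stage with reference map $\psi^{n,i}$. It also applies to $Z^n$ with reference map $\phi(t_n)$.

\emph{Step 3: the boundary and the solution.} Lemma \ref{fine}(i) and \eqref{S2} give
\[
\tr{F_h(SY)-F(X)}_{1,q}\le C\big(\tr{Y-X}_{1,q}+h^k+\eta^{m+1/q}\big).
\]
By Lemma \ref{gron} with $\delta=\infty$, for every $q\in(d,\infty)$,
\begin{equation}\label{ra}
\tr{Y-X}_{1,q}+\tr{Z-X}_{1,q}\le C\big(h^k+\eta^{m+1/q}\big).
\end{equation}
Using this with exponent $2q$, we get $\Eh\le C(h^k+\eta^m)$.

For (b), take $s=\epsilon$ and $q>d/\epsilon$. Since $k,m\ge1$, we have $\Eh^{2-s}\le C(h^{k+1-s}+\eta^{m+1-s})$. Lemma \ref{fine}(ii), \eqref{S2} and Lemma \ref{gron} give
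\begin{equation}\label{rb}
\tr{Z-X}_{s,q}\le C\big(h^{k+1-\epsilon}+\eta^{m+1-\epsilon}\big).
\end{equation}

For (c), take $q>d/\epsilon$ and $j\in\{0,k-1\}$, and put $\varepsilon_j=(h^{j+1}+\eta^{1-\epsilon})(h^k+\eta^m)$. Then $h^{j+1}\Eh+\Eh^2\le C\varepsilon_j$. By \eqref{S3} and \eqref{ra},
\[
\tr{SY-Y}_{-j,2}\le C\|SY-Y\|_{L^q}\le C\varepsilon_j .
\]
Lemma \ref{fine}(iii) thus gives $\tr{F_h(SY)-F(X)}_{-j,2}\le C(\tr{Y-X}_{-j,2}+\varepsilon_j)$. By Lemma \ref{gron},
\begin{equation}\label{rc}
\tr{Z-X}_{-j,2}\le C\varepsilon_j .
\end{equation}

By \eqref{timeerr}, the bounds \eqref{ra}--\eqref{rc} hold for $e_\Gamma^n$ after adding $C\tau^r$. Now apply Lemma \ref{fine} to $Z^n$ with reference map $\phi(t_n)$, for which $\Eh\le C(\tau^r+h^k+\eta^m)$. Since $s>d/q$, the norms $\|\cdot\|_{s,q,\omega}$ and $\tr{\cdot}_{s,q}$ control the maximum norms. This proves all assertions about $e_\Gamma^n$, $e_U^n$ and $J_h^n$.

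\emph{Step 4: the flow map.} Return to the reference map $\psi=\psi^{n,i}$, and let $\tilde w=\PP(w|_\omega)$, which is bounded in $W^{2,\infty}(\R^d)$. The slopes of the sequences $\phi_h$ and $\psi$ differ by
\[
\PP(w_h-w)\circ\phi_h+(\tilde w\circ\phi_h-\tilde w\circ\psi)+(\tilde w-w)\circ\psi .
\]
Let $\|\cdot\|$ be the norm of $W^{1,q}(\Omega^0)$ or of $L^\infty(\Omega^0)$. Since $\phi_h$ is uniformly bi-Lipschitz, the first term is bounded by $C$ times the corresponding norm of $w_h-w$ on $\omega$. The second term is bounded by $C\|\phi_h-\psi\|$. The function $\tilde w-w$ is bounded in $W^{2,\infty}$ and vanishes on $\omega$, and every $x\in\Omega$ is within $\|\theta\|_{0,\infty}$ of $\Phi(x)\in\omega$. So the third term is bounded by $C\|Z-X\|_{L^\infty}$.

Insert Lemma \ref{fine}(i) and \eqref{ra} for the first norm, and Lemma \ref{fine}(ii) and \eqref{rb} for the second. Lemma \ref{gron} and \eqref{timeerr} then give the bounds for $e_\phi^n$ in (a) and (b). \qed

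\section{Conclusion}

For a smooth shape gradient flow on a fixed time interval, the unfitted method of \cite{GMZ} converges for every polynomial degree, with no relation between the time step, the mesh size and the spacing of the control points. In the maximum norm it gains almost one order in $h$. With dense control points it attains the order $k+1$ in $L^2$ and the order $2k$ for the objective. The same analysis covers explicit Runge--Kutta methods and, with the local polynomial reconstruction, all dimensions $d\ge2$.

The results are theoretical, and we report no computations. The constants depend on $T$, and quadrature errors on cut cells are not included. We have not determined whether the factor $h^{-\epsilon}$ in Theorem \ref{main}(b) can be replaced by a logarithm.

\begin{thebibliography}{99}
\bibitem{ADN} S. Agmon, A. Douglis and L. Nirenberg, Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I, Comm. Pure Appl. Math. 12 (1959), 623--727.
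\bibitem{Burman} E. Burman, Ghost penalty, C. R. Math. Acad. Sci. Paris 348 (2010), 1217--1220.
\bibitem{BL} E. Burman and B. Li, CutFEM for bulk PDE-driven boundary motion described by a level-set function, arXiv:2611.37506 (2026).
\bibitem{FLO} M. A. Fern\'andez, B. Li and M. Olshanskii, Convergence of a CutFEM for fluid--structure interaction with a deforming interface, arXiv:2608.08140 (2026).
\bibitem{Floater} M. S. Floater, Chordal cubic spline interpolation is fourth-order accurate, IMA J. Numer. Anal. 26 (2006), 25--33.
\bibitem{FN} R. Franke and G. Nielson, Smooth interpolation of large sets of scattered data, Internat. J. Numer. Methods Engrg. 15 (1980), 1691--1704.
\bibitem{GLR} W. Gong, B. Li and Q. Rao, Convergent evolving finite element approximations of boundary evolution under shape gradient flow, IMA J. Numer. Anal. 44 (2024).
\bibitem{GMZ} W. Gong, C. Ma and Z. Zhang, An unfitted finite element method for PDE-constrained shape optimization via shape gradient flow, arXiv:2604.08917 (2026).
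\bibitem{HNW} E. Hairer, S. P. N{\o}rsett and G. Wanner, Solving Ordinary Differential Equations I, 2nd ed., Springer, 1993.
\bibitem{HPS} R. Hiptmair, A. Paganini and S. Sargheini, Comparison of approximate shape gradients, BIT 55 (2015), 459--485.
\bibitem{LS} B. Li and W. Sun, Error analysis of linearized semi-implicit Galerkin finite element methods for nonlinear parabolic equations, Int. J. Numer. Anal. Model. 10 (2013), 622--633.
\bibitem{LT} B. Li and R. Tang, Dynamic Ritz projection of mean curvature flow and optimal $L^2$ convergence of parametric FEM, arXiv:2609.23361.
\bibitem{MZZ} C. Ma, Q. Zhang and W. Zheng, A fourth-order unfitted characteristic finite element method for solving the advection-diffusion equation on time-varying domains, SIAM J. Numer. Anal. 60 (2022), 2203--2224.
\bibitem{NS} J. A. Nitsche and A. H. Schatz, Interior estimates for Ritz--Galerkin methods, Math. Comp. 28 (1974), 937--958.
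\bibitem{SW} A. H. Schatz and L. B. Wahlbin, On the quasi-optimality in $L_\infty$ of the $\mathring H^1$-projection into finite element spaces, Math. Comp. 38 (1982), 1--22.
\bibitem{SZ} L. R. Scott and S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, Math. Comp. 54 (1990), 483--493.
\bibitem{Stein} E. M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.
\bibitem{Triebel} H. Triebel, Interpolation Theory, Function Spaces, Differential Operators, North-Holland, 1978.
\bibitem{Tro} G. M. Troianiello, Elliptic Differential Equations and Obstacle Problems, Plenum Press, 1987.
\end{thebibliography}

\end{document}
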